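# Thresholds and lower bounds for exact D-gap functions of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Descent methods for equilibrium problems with monotone gradient maps over a compact convex set use an infinite family of D-gap functions $\varphi_{\alpha,\beta}$, since any one of them may have stationary points which are not solutions. We determine to what extent a single member can replace the family. If the data are semialgebraic, all stationary points are solutions as soon as $1/\alpha$ and $\beta$ exceed a finite threshold. However, the threshold can be doubly exponential in the dimension, even for a bilinear zero-sum game with convex quadratic constraints. This growth is the worst possible for integer polynomial data with convex constraints, Slater's condition and the Euclidean regularizer. In a Denjoy–Carleman class of bifunctions, with semialgebraic feasible regions and regularizers, thresholds valid on bounded sets always exist if and only if the class is quasianalytic. For monotone variational inequalities with a Lipschitz, continuously differentiable operator, the threshold is finite for almost every constant perturbation of the operator, yet it may be infinite for a residual set of perturbations.

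**Keywords:** Equilibrium problem, D-gap function, stationary point, lower bound, o-minimal structure, quasianalytic class.

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be continuously differentiable, with $f(x,x)=0$ and $f(x,\cdot)$ convex for every $x\in\mathbb R^n$. Our subject is the *equilibrium problem*

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{EP}$$

Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$, and Nash games to the Nikaido–Isoda bifunction (see [4]).

A D-gap function $\varphi_{\alpha,\beta}$, with $0<\alpha<\beta$, turns *(EP)* into a smooth unconstrained minimization problem. It was devised for variational inequalities in [15, 19] and carried over to *(EP)* in [11, 20]. Since it need not be convex, a minimization routine can only be expected to reach a stationary point. We call a stationary point *spurious* if it does not solve *(EP)*, and we call $\varphi_{\alpha,\beta}$ *exact* if it has no spurious stationary point in $\mathbb R^n$.

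The usual conditions for exactness involve some strictness: a positive definite Jacobian [19], $P$-type properties over boxes [10], or strict monotonicity of $\nabla_xf(x,\cdot)$ [20]. The error bounds and Kurdyka–Łojasiewicz inequalities of [12, 13] reach nonsmooth and nonmonotone operators, again under additional regularity conditions. Exactness can fail if the gradient maps are just monotone, that is, if

$$\langle\nabla_xf(x,y)-\nabla_xf(x,z),y-z\rangle\ge0\qquad\forall\,x\in\mathbb R^n,\ \forall\,y,z\in C. \tag{1}$$

Solodov and Tseng [17] for variational inequalities, and Bigi and Passacantando [5] for *(EP)*, therefore let the parameters vary along the iterations, as is done for gap functions in [3, 21]. The underlying fact is [5, Theorem 3.1(b)]: a feasible point which is not a solution admits a descent direction once $\alpha$ is small and $\beta$ is large. How small and how large depends on the point.

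We ask how far the resulting absence of spurious stationary points can be made uniform. In other words, we study the *threshold*

$$T=\inf\{\,t\ge1:\ \varphi_{\alpha,\beta}\text{ is exact whenever }0<\alpha<1/t\text{ and }\beta>t\,\}\in[1,+\infty].$$

Example 3.1 of [5] does not decide whether $T$ can be infinite, since the spurious points exhibited there disappear for $1/\alpha-1/\beta>\sqrt2$. We know of no earlier bound on $T$ under (1) alone. Assuming (1), we prove three pairs of matching results.

- **Size.** The threshold is finite for semialgebraic data. With the Euclidean regularizer, polynomial data of even degree $k$ and integer coefficients bounded by $2^B$ can force $\log_2T\ge Bk^{n-2}$. For $r$ convex constraints satisfying Slater's condition, $\log_2T\le(B+\log_2r)k^{O(n)}$ always holds. The lower bound extends to every regularizer whose condition number is not itself doubly exponential (Theorems 3.1, 3.2 and 4.1).
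- **Regularity.** For semialgebraic feasible regions and regularizers, and bifunctions in a quasianalytic Denjoy–Carleman class, spurious stationary points eventually leave every bounded set. Every other Denjoy–Carleman class contains a problem on $[0,1]$ all of whose D-gap functions have spurious local minima (Theorem 4.2).
- **Genericity.** If $F$ is monotone, Lipschitz and continuously differentiable, the threshold of $F+c$ is finite for almost every vector $c$, whatever $C$ is. We obtain sharp tail exponents for affine operators and for operators with a Lipschitz Jacobian. Nevertheless, the exceptional vectors can form a residual set (Theorems 3.3 and 4.3).

Some tools are borrowed. Differentiation along a definable curve of critical points is a standard device of tame optimization [6, 9]. Producing extreme numbers by a chain of convex quadratic constraints goes back to Khachiyan (see [14]). The generic result relies on the theory of monotone maps in [1].

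Section 2 derives estimates at stationary points. Section 3 contains the exactness results, and Section 4 the lower bounds and the examples which delimit them.

## 2 D-gap functions and their stationary points

The regularizers allowed in [5] are the bifunctions $h(x,y)=g(y-x)$, where $g(0)=0$, $\nabla g(0)=0$, the gradient $\nabla g$ is $L$-Lipschitz, and

$$g(u)\ge g(v)+\langle\nabla g(v),u-v\rangle+\tau\|u-v\|^2\qquad\forall\,u,v\in\mathbb R^n$$

for some $\tau>0$. We call such a $g$ *admissible*, and $g(v)=\|v\|^2/2$ *Euclidean*. Any admissible $g$ satisfies the standard inequalities

$$\tau\|v\|^2\le g(v)\le\frac{\|\nabla g(v)\|^2}{4\tau},\qquad \langle\nabla g(v),v\rangle\ge\max\Big\{2\tau\|v\|^2,\frac{\|\nabla g(v)\|^2}{L}\Big\}. \tag{2}$$

The gap and D-gap functions are

$$\varphi_\sigma(x)=-\min_{y\in C}\{f(x,y)+\sigma g(y-x)\},\qquad \varphi_{\alpha,\beta}=\varphi_\alpha-\varphi_\beta .$$

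Let $y_\sigma=y_\sigma(x)$ be the unique minimizer, and put

$$v_\sigma=y_\sigma-x,\qquad q_\sigma=\sigma\nabla g(v_\sigma),\qquad d=y_\alpha-y_\beta .$$

The point $y_\sigma\in C$ is characterized by

$$\langle\nabla_yf(x,y_\sigma)+q_\sigma,z-y_\sigma\rangle\ge0\qquad\forall\,z\in C. \tag{3}$$

We take the following facts from [5, Section 2 and Theorem 3.1(a)]. Each of the conditions $v_\sigma=0$ and $\varphi_{\alpha,\beta}(x)=0$ holds if and only if $x$ solves *(EP)*. Moreover,

$$\nabla\varphi_{\alpha,\beta}(x)=\nabla_xf(x,y_\beta)-\nabla_xf(x,y_\alpha)+q_\alpha-q_\beta, \tag{4}$$

$$\varphi_{\alpha,\beta}(x)\ge(\beta-\alpha)\,g(v_\beta), \tag{5}$$

and condition (1) yields

$$\langle\nabla\varphi_{\alpha,\beta}(x),d\rangle\le\langle q_\alpha-q_\beta,d\rangle\le0. \tag{6}$$

By Danskin's theorem, $\varphi_\sigma(x)$ is continuously differentiable jointly in $x$ and $\sigma>0$, with

$$\frac{\partial\varphi_\sigma}{\partial\sigma}(x)=-g(v_\sigma),\qquad\text{so that}\qquad\varphi_{\alpha,\beta}(x)=\int_\alpha^\beta g(v_\sigma)\,d\sigma. \tag{7}$$

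Let $D$ be the diameter of $C$ and let $\omega(x)=\max_{y,z\in C}\|\nabla_xf(x,y)-\nabla_xf(x,z)\|$. The function $\omega$ is bounded on bounded sets.

**Lemma 2.1.** Suppose (1) holds and $\beta\ge2\alpha$. Every stationary point $x\in\mathbb R^n$ of $\varphi_{\alpha,\beta}$ satisfies

$$\langle q_\alpha,d\rangle=\langle q_\beta,d\rangle, \tag{8}$$

$$g(v_\alpha)-g(v_\beta)\le2LD^2, \tag{9}$$

$$\|q_\beta\|\le2\big(\|q_\beta-q_\alpha\|+\alpha L\|d\|\big), \tag{10}$$

$$\varphi_{\alpha,\beta}(x)\le2\alpha LD^2+\frac{(\omega(x)+\alpha LD)^2}{\tau\beta}. \tag{11}$$

**Proof.** Equality (8) comes from (6). With $a=\langle\nabla g(v_\alpha),d\rangle$, it gives

$$(1-\alpha/\beta)\,a=\langle\nabla g(v_\alpha)-\nabla g(v_\beta),d\rangle\le LD^2 .$$

Hence $a\le2LD^2$, and (9) follows because $g(v_\alpha)-g(v_\beta)\le a$ by convexity. The identity

$$(1-\alpha/\beta)\,q_\beta=q_\beta-q_\alpha+\alpha\big(\nabla g(v_\alpha)-\nabla g(v_\beta)\big)$$

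proves (10). The convexity of $f(x,\cdot)$, (3) and (8) give

$$f(x,y_\beta)-f(x,y_\alpha)\le-\langle\nabla_yf(x,y_\beta),d\rangle\le\langle q_\beta,d\rangle=\alpha a .$$

Therefore $\varphi_{\alpha,\beta}(x)\le\alpha a+\beta g(v_\beta)\le2\alpha LD^2+\|q_\beta\|^2/(4\tau\beta)$. Stationarity and (4) imply $\|q_\beta-q_\alpha\|\le\omega(x)$, so (10) yields (11). $\square$

By (11), the stationary values attained in a bounded set tend to $0$ as $\alpha\to0$ and $\beta\to+\infty$. The issue is whether they eventually equal $0$.

## 3 Exactness of D-gap functions

We work in an o-minimal structure over the real field [7]. Semialgebraic sets form one such structure, and the reader may read "definable" as "semialgebraic" until Section 4.2. We need three properties:

- sets described by first-order formulas in definable data are definable;
- a definable family of nonempty sets has a definable selection;
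- a definable function of one variable is continuously differentiable and monotone for all large arguments.

The idea is that, by (7), widening the interval $[\alpha,\beta]$ cannot lower the value along a smooth branch of stationary points, whereas (11) drives that value to $0$.

**Theorem 3.1.** Suppose (1) holds and $U\subseteq\mathbb R^n$ is open. Let $U$, $C$, $g$ and the restriction of $f$ to $U\times C$ be definable in the same o-minimal structure. Then there is $t\ge1$ such that $\varphi_{\alpha,\beta}$ has no spurious stationary point in $U$ whenever $\alpha<1/t$ and $\beta>t$. In particular, $T$ is finite if $f$, $g$ and $C$ are semialgebraic.

**Proof.** Suppose the claim is false. Then, for every $s\ge2$, the set

$$\{(x,\alpha,\beta):\ x\in U,\ 0<\alpha<1/s,\ \beta>s,\ \nabla\varphi_{\alpha,\beta}(x)=0,\ \varphi_{\alpha,\beta}(x)>0\}$$

is nonempty. These sets form a definable family, so they have a definable selection $(x(s),\alpha(s),\beta(s))$. On some half-line $[s_0,+\infty)$ all its components are continuously differentiable and monotone. Since $\alpha(s)\to0$ and $\beta(s)\to+\infty$, we have $\alpha'\le0\le\beta'$ there.

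Set $\Phi(s)=\varphi_{\alpha(s),\beta(s)}(x(s))$. Stationarity and (7) give

$$\Phi'=\beta'g(v_\beta)+|\alpha'|\,g(v_\alpha)\ge0,$$

and hence

$$\Phi(s)\ge\Phi(s_0)>0\qquad\forall\,s\ge s_0. \tag{12}$$

Next we show that $x(s)$ is bounded. Let $\Psi=\Phi/(\beta-\alpha)$, so that $\Psi\ge g(v_\beta)$ by (5). Using (9), we obtain

$$(\beta-\alpha)\Psi'=\beta'\big(g(v_\beta)-\Psi\big)+|\alpha'|\big(g(v_\alpha)-\Psi\big)\le|\alpha'|\big(g(v_\alpha)-g(v_\beta)\big)\le2LD^2|\alpha'| .$$

As $\beta-\alpha\ge1$, integration yields

$$\tau\|x(s)-y_\beta\|^2\le\Psi(s)\le\Psi(s_0)+2LD^2\alpha(s_0).$$

Since $y_\beta\in C$, the curve $x(s)$ is bounded, and so is $\omega(x(s))$. Now (11) implies $\Phi(s)\to0$, which contradicts (12). $\square$

The theorem allows several solutions and singular Jacobians, and it needs no constraint qualification. The sublevel sets of $\varphi_{\alpha,\beta}$ are bounded by (5). Beyond the threshold, therefore, steepest descent with the Armijo rule generates from any starting point a bounded sequence whose cluster points solve *(EP)*. No parameter update and no return to $C$ is needed.

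### 3.1 An upper bound for polynomial data

**Theorem 3.2.** Let $g$ be Euclidean and $C=\{x: c_i(x)\le0,\ i=1,\dots,r\}$, where the $c_i$ are convex and are all negative at some point. Suppose $f$ and the $c_i$ are polynomials of degree at most $k\ge2$, with integer coefficients of absolute value at most $2^B$, $B\ge1$. If (1) holds, then

$$\log_2T\le(B+\log_2r)\,k^{O(n)},$$

with an absolute constant in the exponent.

**Proof.** By Theorem 3.1, $T$ is finite, and we may assume $T>1$. Then $T$ is the supremum of the set $Z$ of those $t>1$ for which some $\varphi_{\alpha,\beta}$ with $\alpha t<1$ and $\beta>t$ is not exact.

By Slater's condition, $y=y_\alpha(x)$ and $z=y_\beta(x)$ are characterized by their Karush–Kuhn–Tucker systems. By Carathéodory's theorem, each system needs at most $n$ nonzero multipliers. Stationarity is expressed by (4), and the failure of $x$ to be a solution by $y\ne x$. Fixing the two supports of the multipliers in all possible ways, we write $Z$ as a finite union of projections on the $t$-axis of semialgebraic sets in at most $5n+3$ variables. Each set is described by $O(r+n)$ integer polynomials of degree at most $k$ and coefficient bit length $O(B+\log k)$.

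By quantifier elimination [2, Theorem 14.16], each projection is described by sign conditions on univariate integer polynomials of coefficient bit length at most $(B+\log_2r)k^{O(n)}$. The number $T$ is a boundary point of one projection, so it is a root of a nonzero polynomial of this kind. Cauchy's bound on the roots concludes the proof. $\square$

### 3.2 Exactness in the generic case

For variational inequalities, a perturbation of the operator can take the place of definability. We write $|\cdot|$ for the Lebesgue measure of a set.

**Theorem 3.3.** Let $g$ be admissible, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone, continuously differentiable and $\Lambda$-Lipschitz. Let $T(c)$ be the threshold for $f(x,y)=\langle F(x)+c,y-x\rangle$. Then $T(c)$ is finite for almost every $c\in\mathbb R^n$. Moreover, for any ball $W$ and any $t\ge1$,

$$|\{c\in W:T(c)>t\}|\le\begin{cases}\kappa/t&\text{if }F\text{ is affine},\\ \kappa/\sqrt t&\text{if }\nabla F\text{ is }\Lambda'\text{-Lipschitz},\end{cases}$$

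where $\kappa$ depends only on $n,D,\tau,L,\Lambda,\Lambda'$ and the radius of $W$.

**Proof.** Let $N_C$ be the normal cone map and $X=(F+N_C)^{-1}$. The map $X$ is maximal monotone, is defined everywhere and takes values in $C$. Denoting closed balls by $\mathbb B$, put

$$K(c)=\sup_{\rho>0}\ \rho^{-1}\operatorname{diam}X\big(\mathbb B(-c,\rho)\big).$$

We first estimate $K$, and then bound $T$ in terms of $K$.

By [1], $X$ is single-valued almost everywhere and has bounded variation on each ball. Its variation measure $V$ on a ball is bounded in terms of $n$, $D$ and the radius. Take $u\in\mathbb B(-c,\rho)$ and $y\in X(u)$, and let $\bar y$ be the mean of $X$ over $\mathbb B(-c,2\rho)$. Monotonicity gives

$$\langle X(u')-\bar y,u'-u\rangle\ge\langle y-\bar y,u'-u\rangle .$$

Thus $\|X(u')-\bar y\|\ge\|y-\bar y\|/2$ whenever $u'-u$ makes an angle of at most $\pi/3$ with $y-\bar y$. Such points $u'\in\mathbb B(u,\rho)$ fill a fraction of $\mathbb B(-c,2\rho)$ which depends only on $n$. The Poincaré inequality then yields

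$$\|y-\bar y\|/\rho\le\kappa_n\,\rho^{-n}\,V\big(\mathbb B(-c,2\rho)\big).$$

Radii $\rho\ge1$ contribute at most $D$ to $K(c)$. For the others we apply the Hardy–Littlewood maximal inequality to $V$, restricted to the points within distance $2$ of $-W$. This gives

$$|\{c\in W:K(c)>\lambda\}|\le\kappa_0/\lambda\qquad\forall\,\lambda>0, \tag{13}$$

where $\kappa_0$ depends only on $n$, $D$ and the radius of $W$.

Now let $x$ be a spurious stationary point for some $\alpha\le1$ and $\beta\ge2$, and let $A$ be the Jacobian of $F$ at $x$. By (4), $q_\beta-q_\alpha=-A^Td$, so (8) gives $\langle Ad,d\rangle=0$. Since $A+A^T$ is positive semidefinite, it follows that $Ad=-A^Td=q_\beta-q_\alpha$. By (2) and (10),

$$\|v_\beta\|\le\frac{(\Lambda+L)\|d\|}{\tau\beta}.$$

In particular $d\ne0$, because $x$ is not a solution. As $\|q_\alpha\|\le\alpha L(\|d\|+\|v_\beta\|)$, there is $\kappa_1=\kappa_1(\tau,L,\Lambda)$ such that

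$$\Lambda\|v_\beta\|+\|q_\alpha\|\le\kappa_1(\alpha+1/\beta)\|d\|. \tag{14}$$

By (3), $\nu_\sigma=-F(x)-c-q_\sigma$ belongs to $N_C(y_\sigma)$, so $\langle\nu_\alpha,d\rangle\ge0\ge\langle\nu_\beta,d\rangle$. These two numbers are equal by (8), hence both vanish. Consequently, $\nu_\alpha$ and $\nu_\beta$ are normal to $C$ at every point $z_\theta=y_\beta+\theta d$, $\theta\in[0,1]$. The same is true of $(1-\theta)\nu_\alpha+\theta\nu_\beta=\nu_\alpha-\theta Ad$. Thus $z_\theta\in X(u_\theta)$, where

$$u_\theta+c=F(z_\theta)-F(x)-\theta Ad-q_\alpha .$$

Let $\varpi$ be the modulus of continuity of $\nabla F$ on the set of points within distance $(\Lambda+L)D/\tau$ of $C$. Since $z_\theta=x+\theta d+v_\beta$, inequality (14) shows that both $u_0$ and $u_\theta$ lie within distance $[\kappa_1(\alpha+1/\beta)+\theta\varpi(\theta D)]\,\|d\|$ of $-c$. As $\|z_\theta-z_0\|=\theta\|d\|$, the definition of $K$ gives

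$$\theta\le K(c)\big[\kappa_1(\alpha+1/\beta)+\theta\varpi(\theta D)\big].$$

If $K(c)$ is finite, choose $\theta\in(0,1]$ with $K(c)\varpi(\theta D)\le1/2$. Then $\theta\le2\kappa_1K(c)(\alpha+1/\beta)$, and therefore

$$T(c)\le\max\{2,\ 4\kappa_1K(c)/\theta\}.$$

We can take $\theta=1$ if $F$ is affine, and $1/\theta=\max\{1,2\Lambda'DK(c)\}$ if $\nabla F$ is $\Lambda'$-Lipschitz. All the claims now follow from (13). $\square$

## 4 Lower bounds and counterexamples

### 4.1 Doubly exponential thresholds

Fix integers $n\ge2$ and $B\ge1$ and an even integer $k\ge2$, and put $m=n-1$. Consider the zero-sum game with payoff $x_1+\dots+x_m+x_mx_n$. The maximizer chooses $x_n\in[0,1]$, and the minimizer chooses $(x_1,\dots,x_m)$ in

$$P=\{\,x_1\ge2^{-B},\quad x_{i+1}\ge x_i^k\ \ (i<m),\quad x_i\le1\ \ (i\le m)\,\}.$$

Thus $C=P\times[0,1]$, and the Nikaido–Isoda bifunction is

$$f(x,y)=\langle F(x),y-x\rangle,\qquad F(x)=(1,\dots,1,\ 1+x_n,\ -x_m). \tag{15}$$

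The Jacobian of $F$ is skew-symmetric, so (1) holds. The point $(3/4,\dots,3/4)$ satisfies all the constraints strictly, so Theorem 3.2 applies with $r=2n$. Let

$$p_i=2^{-Bk^{i-1}}\quad(i\le m),\qquad\delta=p_m=2^{-Bk^{n-2}}.$$

The point $p$ is the componentwise least element of $P$. Hence $x^*=(p,1)$ is the unique solution.

**Theorem 4.1.** Consider problem (15).

(a) Let $g$ be Euclidean. If $\alpha+1/\beta>\delta$, then $\varphi_{\alpha,\beta}$ has a local minimizer at distance at least $1$ from $x^*$. In particular, $\log_2T\ge Bk^{n-2}$.

(b) Let $g$ be any admissible function with $L/\tau\le1/(16\delta^2)$, and let $\beta\ge2L\alpha/\tau$. If $\varphi_{\alpha,\beta}$ is exact, then both

$$\alpha<\frac{2\delta}{\tau}\qquad\text{and}\qquad\beta>\frac1{4L\delta}.$$

**Proof.** By (3) and the minimality of $p$, a point $y=(p,\theta)$ with $\theta\in[0,1]$ equals $y_\sigma(x)$ provided that

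$$F(x)+\sigma\nabla g(y-x)\in\mathbb R^m_+\times\{0\}. \tag{16}$$

(a) Let

$$\bar x=\Big(p_1,\dots,p_{m-1},\ \frac{\alpha\beta\,\delta}{1+\alpha\beta},\ 0\Big).$$

We have $0<\bar x_m<\delta$ and $\bar x_m/\alpha=\delta/(\alpha+1/\beta)<1$. Hence (16) shows that $y_\sigma(x)=(p,\ x_n+x_m/\sigma)$ for $\sigma\in\{\alpha,\beta\}$ and all $x$ near $\bar x$. Substitution gives

$$\varphi_{\alpha,\beta}(x)=\frac{\beta-\alpha}{2}\Big(\sum_{i=1}^m(x_i-p_i)^2+\frac{x_m^2}{\alpha\beta}\Big)$$

near $\bar x$. This convex quadratic is minimized at $\bar x$, and $x^*_n-\bar x_n=1$. For any $1\le t<1/\delta$ we may take $\alpha\in(\delta,1/t)$ and $\beta>t$, so $T\ge1/\delta$.

(b) Put $\mu=\max\{\tau\alpha/2,\ 1/(4L\beta)\}$. Assuming $\mu\ge\delta$, we construct a spurious stationary point. Let $e_1,\dots,e_n$ be the standard basis. For $s\ge0$, consider the equation

$$\beta\nabla g(v)-\alpha\nabla g(v+se_n)=se_m. \tag{17}$$

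Its left-hand side is Lipschitz in $(v,s)$ and strongly monotone in $v$ with modulus $2\tau\beta-\alpha L>0$. So it has a unique solution $v=v(s)$, which is continuous in $s$ and satisfies $v(0)=0$. Define

$$u=v+se_n,\quad q=\alpha\nabla g(u),\quad q'=\beta\nabla g(v),\quad a=\langle q,u\rangle,\quad b=\langle q',v\rangle,$$

and $\psi(s)=\langle q,e_n\rangle+\langle v,e_m\rangle$. By (2),

$$2\tau\alpha\|u\|^2\le a,\quad\|q\|^2\le\alpha La,\quad2\tau\beta\|v\|^2\le b,\quad\|q'\|^2\le\beta Lb. \tag{18}$$

Hence $4\langle q,v\rangle^2\le2\alpha Lab/(\tau\beta)\le ab$. Since $q'-q=se_m$, we get

$$s\psi(s)=\langle q,u-v\rangle+\langle q'-q,v\rangle=a+b-2\langle q,v\rangle\ge(a+b)/2 .$$

Furthermore, (18) gives

$$s^2=\|u-v\|^2\le\frac{a+b}{\tau\alpha},\qquad s^2=\|q'-q\|^2\le2\beta L(a+b).$$

Therefore $\psi(s)\ge\mu s$. As $\psi(0)=0$ and $\psi(1)\ge\delta$, there is $s\in(0,1]$ with $\psi(s)=\delta$. For this $s$ we have $a+b\le2s\delta\le2\delta^2/\mu$, and (18) yields

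$$\max\{\|q\|^2,\|v\|^2\}\le4L\delta^2/\tau\le1/4 .$$

Take $\bar x=(p,0)-v$. The equation $\psi(s)=\delta$ means $\bar x_m=\langle q,e_n\rangle$, so the last component of $F(\bar x)+q$ vanishes. Its other components are at least $1-\|v\|-\|q\|\ge0$. The vector $F(\bar x)+q'$ is obtained by adding $se_m$, so it too lies in $\mathbb R^m_+\times\{0\}$. By (16), $y_\alpha(\bar x)=(p,s)$ and $y_\beta(\bar x)=(p,0)$. These points differ, so $\bar x$ is not a solution. Finally, (4) and (17) give

$$\nabla\varphi_{\alpha,\beta}(\bar x)=se_m+q-q'=0.\qquad\square$$

Together with Theorem 3.2, part (a) shows that the worst value of $\log\log T$ in that theorem has order $n\log k$ as $n$ grows, for $k$ even, $B$ fixed and $r=2n$. Notice that neither parameter can compensate for the other. With $B=1$, $k=2$ and only $13$ variables, exactness of the Euclidean D-gap function requires both $\alpha<2^{-2048}$ and $\beta>2^{2048}$.

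This is a lower bound for exactness and for the distance to the solution. It does not prevent moderate parameters from producing small D-gap values, as (11) shows.

### 4.2 The regularity needed for exactness

Let $1=M_0\le M_1\le\dots$ be a sequence such that $M_j/j!$ is logarithmically convex. The *Denjoy–Carleman class* $\mathcal C_M$ consists of the smooth functions whose partial derivatives of each order $j$ are bounded by $A^{j+1}M_j$ on any compact set, with $A$ depending on the function and on the set. By the Denjoy–Carleman theorem, the class is quasianalytic precisely when

$$\sum_{j\ge1}M_{j-1}/M_j=+\infty. \tag{19}$$

The choice $M_j=j!$ gives the analytic functions. The Gevrey classes $M_j=(j!)^\gamma$, $\gamma>1$, are not quasianalytic.

**Theorem 4.2.** The following statements are equivalent.

(a) The class $\mathcal C_M$ is quasianalytic.

(b) In any dimension, let $C$ and $g$ be semialgebraic, let $f\in\mathcal C_M$ satisfy (1), and let $U$ be bounded. Then there is $t\ge1$ such that $\varphi_{\alpha,\beta}$ has no spurious stationary point in $U$ whenever $\alpha<1/t$ and $\beta>t$.

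(c) For every nondecreasing $F:\mathbb R\to\mathbb R$ in $\mathcal C_M$, the variational inequality on $[0,1]$ has at least one D-gap function, for some admissible $g$ and some $\alpha<\beta$, without spurious local minimizers in $[0,1]$.

**Proof.** Under (19), the restrictions to compact boxes of the functions in $\mathcal C_M$ generate an o-minimal structure, by the theorem of Rolin, Speissegger and Wilkie [16]. Theorem 3.1, applied to an open box containing $U$, shows that (a) implies (b). Statement (c) follows from (b), since $F(x)(y-x)$ belongs to $\mathcal C_M$ and satisfies (1).

It remains to disprove (c) when the series in (19) converges. We use [8, Theorem 1.3.5]: if $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth $\chi\ge0$ with integral $1$ and support in $[0,\sum_ja_j]$ such that $|\chi^{(j)}|\le2^j/(a_0\cdots a_j)$. Take

$$a_0=\eta,\qquad a_j=\min\{\eta,\ 2M_{j-1}/M_j\}.$$

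The sum of these numbers tends to $0$ with $\eta$, and the minimum equals $\eta$ for only finitely many $j$. After a translation and multiplication by a constant, we see that every interval supports a nonzero smooth $\chi\ge0$ with $|\chi^{(j)}|\le M_j$ for all $j$.

Choose such a function $\chi_i$ supported in $[4^{-i},2\cdot4^{-i}]$ for each $i\ge1$, and set

$$F(x)=\sum_{i\ge1}2^{-i}\int_0^x\chi_i(s)\,ds .$$

Then $F\in\mathcal C_M$ is nondecreasing, $F(0)=F'(0)=0$, and $F(x)>0$ for $x>0$. So $0$ is the only solution on $[0,1]$. Moreover, $F$ is constant on each interval $I_i=(2\cdot4^{-i},4^{1-i})$.

Fix any admissible $g$ and any $\alpha<\beta$. For $\sigma\ge\alpha$ and $x>0$, the unconstrained minimizer $v$ of $F(x)v+\sigma g(v)$ satisfies $-F(x)/(2\tau\alpha)\le v<0$. Since $F(x)=o(x)$, the point $x+v$ is feasible for all small $x>0$. For such $x$, the value $\varphi_\sigma(x)$ depends on $x$ only through $F(x)$. Thus $\varphi_{\alpha,\beta}$ is constant on $I_i$ for every large $i$, and all the points of these intervals are spurious local minimizers. $\square$

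Unlike Theorem 3.1 for semialgebraic data, statement (b) cannot be extended to $U=\mathbb R^n$.

**Example 4.1.** Let $g$ be Euclidean, $C=[-1,1]\times\{0\}$ and $f(x,y)=w(x_2)(y_1-x_1)$ with $w(s)=\sin(s^3)$. This bifunction is analytic and satisfies (1). Near any point $(0,s)$ with $|w(s)|<\alpha$,

$$\varphi_{\alpha,\beta}(x)=\frac{\beta-\alpha}{2}\Big(x_2^2+\frac{w(x_2)^2}{\alpha\beta}\Big).$$

Such a point is stationary if $w(s)w'(s)+\alpha\beta s=0$. This expression is positive at $s=(2\pi j)^{1/3}$. For large $j$, it is negative at the nearest smaller $s$ with $w(s)=-\min\{\alpha,1\}/2$. Hence every $\varphi_{\alpha,\beta}$ has infeasible stationary points.

### 4.3 The size of the exceptional set

**Theorem 4.3.** Let $g$ be Euclidean, and let $T(c)$ be as in Theorem 3.3.

(a) There is a compact convex set $C\subset\mathbb R^2$ such that, for $F=0$ and every $c$ in a dense $G_\delta$ subset of $\mathbb R^2$, no $\varphi_{\alpha,\beta}$ is exact.

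(b) Let $C=[-2,2]$, $W=[-1,1]$ and $t\ge10$. For $F=0$, the set $\{c\in W:T(c)>t\}$ has measure at least $2/t$. For some smooth $F$, depending on $t$, with $0\le F'\le1$ and $|F''|\le1$, it has measure at least $1/(2\sqrt t)$.

**Proof.** (a) Let $\{w_j\}$ be dense in the unit circle, and let $C$ be the Minkowski sum of the segments $S_j=2^{-j}[-w_j,w_j]$, $j\ge1$. By Baire's theorem,

$$G=\bigcap_{N\ge1}\ \bigcup_{j\ge N}\{c:\ 0<|\langle c,w_j\rangle|<2^{-j}/j\}$$

is a dense $G_\delta$ set. Given $c\in G$ and $\alpha<\beta$, choose $j$ such that $\gamma=\langle c,w_j\rangle$ satisfies $0<|\gamma|<2^{-j}\alpha$.

Put $c'=c-\gamma w_j$, and let $x$ minimize $\langle c',\cdot\rangle$ over $\sum_{i\ne j}S_i$. Since $c'$ is orthogonal to $w_j$, every point of $x+S_j$ minimizes $\langle c',\cdot\rangle$ over $C$. By (3), $y_\sigma=x-\gamma w_j/\sigma$ for all $\sigma\ge\alpha$. Hence $q_\alpha=q_\beta=-\gamma w_j\ne0$, and (4) shows that $x$ is a spurious stationary point.

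(b) Suppose $|x|\le1$, $F'(x)=0$ and $0<|F(x)+c|<\alpha$. Near $x$ we have $\varphi_{\alpha,\beta}=(1/\alpha-1/\beta)(F+c)^2/2$, so $x$ is a spurious stationary point. Thus $T(c)\ge1/|F(x)+c|$ for every critical point $x\in[-1,1]$ of $F$ with $F(x)\ne-c$. This proves the claim for $F=0$.

Next take $\eta=1/(2\sqrt t)$ and $F(x)=\eta x-\eta^2\sin(x/\eta)$. Its critical points are $2\pi j\eta$, $j\in\mathbb Z$, with values $2\pi j\eta^2$. If $|c|\le\eta/2$, one of these values is within $\pi\eta^2$ of $-c$, and the corresponding point has absolute value at most $1/2+\pi\eta\le1$. Hence $T(c)\ge1/(\pi\eta^2)>t$ for all but finitely many $c\in[-\eta/2,\eta/2]$. $\square$

Thus both tail exponents in Theorem 3.3 are optimal, and its exceptional set need not be meagre. Part (a) also shows that Theorem 3.1 needs the definability of $C$, even for a linear bifunction.

### 4.4 The remaining assumptions

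Condition (1) cannot be replaced in Theorem 3.1 by the strict monotonicity of $f$.

**Example 4.2.** Let $C=[-3,3]$ and

$$f(x,y)=(x^3-1)(y-x)+\frac{(y-x)^4}{10(1+x^2)} .$$

This bifunction is semialgebraic and convex in $y$. Since $(x^3-y^3)(x-y)\ge(x-y)^4/4$, it satisfies $f(x,y)+f(y,x)\le-(x-y)^4/20$.

Let $g$ be admissible and $|x|\le1/2$. Then $v_\sigma(x)$ is the root in $(0,2)$ of the increasing function

$$v\mapsto x^3-1+\frac{2v^3}{5(1+x^2)}+\sigma g'(v).$$

At $v=v_\sigma(0)$ this function equals $x^3-2v^3x^2/(5(1+x^2))$. As $v_\sigma(0)\ge v_\beta(0)>0$, this value is negative for small $x\neq0$, uniformly in $\sigma\in[\alpha,\beta]$. Hence $v_\sigma(x)>v_\sigma(0)$ for such $x$. By (7), the point $0$ is a spurious strict local minimizer of every D-gap function, for every admissible regularizer.

Boundedness of $C$ is needed as well. For $F(x)=x^3-1$ and $C=[-1,+\infty)$, every $\varphi_\sigma$ is a differentiable function of $F(x)$ near $0$. So $0$ is a spurious stationary point of every D-gap function. Up to a translation, this is the example given in [18] for the implicit Lagrangian.

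Finally, exactness does not make the derivative-free direction $d$ of [5, 17] a descent direction at all non-solutions. Take $F(x)=(x_2,-x_1)$ on the unit disc, with $g$ Euclidean. For any $\alpha<\beta$ and all $x$ near $0$,

$$\nabla\varphi_{\alpha,\beta}(x)=(1/\alpha-1/\beta)\,x,\qquad d=-(1/\alpha-1/\beta)\,F(x),$$

and these vectors are orthogonal. For semialgebraic data, then, the parameters in [5, Theorem 3.1(b)] can be chosen independently of the point if the aim is to rule out stationarity. In general they cannot be so chosen if the aim is descent along $y_\alpha-y_\beta$.
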